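# Cross-Validation by Unanimity

Claude

*Autonomous unpublished manuscript*

**Abstract.** To identify the better of two close competitors, ordinary cross-validation must train on a vanishing fraction of the data. In the targeted cross-validation framework of Zhang, Ding and Yang, the ranking of the candidates may change with the sample size, so this requirement forces the comparison to take place at the wrong size. We show that the requirement is caused by combining the splittings through averaging or voting, and that it can be removed.

We propose a third way to combine splittings. It asks which candidate could have won all of them, and it is computed from the test losses by two nonnegative least squares fits. We prove selection consistency with any fixed training fraction, and also with a training fraction tending to one. The theory covers general procedures for which the validation noise that obscures the comparison has bounded dimension and no few observations are decisive. Within this class the rule is optimal: with a fixed test fraction, it identifies the better candidate locally uniformly whenever any rule can. We also show that no rule achieves this without a restriction on the dimension.

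## 1 Introduction

Cross-validation (CV) is the standard way to choose among models or general learning procedures (Stone, 1974; Arlot and Celisse, 2010). The data are split several times into $n_1$ training and $n_2$ test observations, and the results are combined by averaging or voting.

Whether CV finds the best candidate depends on the splitting ratio. Shao (1993) showed that consistent selection among linear models calls for $n_1/n\to0$. Yang (2007) relaxed this for nonparametric competitors. He also proved that, in a basic nested comparison, averaging over all splittings is consistent if and only if $n_1\to\infty$ and $n_2/n_1\to\infty$. This requirement underlies the "cross-validation paradox" of Yang (2006), and it reappears in density estimation (Celisse, 2014) and high-dimensional regression (Zhang and Yang, 2015). Lei (2020) avoided it in linear regression by choosing the smallest model in a confidence set, which uses a known ordering of the candidates by size. Recently, Xu, Zheng and Yang (2026) derived limit laws and confidence intervals for close competitors, motivated by the fact that no single splitting ratio is suitable for selection in general.

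Zhang, Ding and Yang (2023) gave a reason to take the requirement seriously. Their targeted CV (TCV) compares procedures under a weighted loss, and their theory lets the better procedure change with the sample size. They assume that the current ranking persists for all training sizes down to some $l_n$. For close competitors, their theorem also needs $n_1/n\to0$. If the ranking persists only down to $l_n=n/2$, no training size meets both demands.

In this work we resolve that conflict. A candidate that is better with high probability is better on many splittings simultaneously. Every nonnegative combination of the loss differences from these splittings therefore has a mean of the correct sign, and we may choose the combination that cancels the validation noise. We call the resulting method the *unanimity rule*. It treats the candidates symmetrically and uses neither their dimensions nor their convergence rates.

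Theorem 1 proves that the rule is consistent, with $n_1/n\to1$ allowed. Theorem 2 shows that, under two structural conditions, the only obstacle is a perturbation of order $n^{-1/2}$ that reverses the ranking, which no rule can overcome. The results apply to Shao's problem, to the choice between local and global data for a target region, and to a ranking that alternates infinitely often.

Several ingredients have precedents. Our statistic is a self-normalized form of the one-sided multivariate test of Kudô (1963). Agreement across resamples was used for lasso supports by Bach (2008). Condition 1 below resembles the finite-dimensional loss profile of Xu, Zheng and Yang (2026). Lemma 1 is in the spirit of reverse hypercontractivity (Mossel, Oleszkiewicz and Sen, 2013), which does not apply directly because subsampling supplies no fresh observations. Lemma 2 is a version of the halfspace container lemma of Braverman et al. (2019).

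Section 2 states the problem. Section 3 explains the idea and the obstacle to identification. Section 4 presents the rule, the theorems and the examples. Section 5 concludes, and the appendices contain the proofs.

## 2 Problem

For each $n$ we observe i.i.d. pairs $Z_i=(X_i,Y_i)$, $1\le i\le n$, with law $P=P_n$, where $Y_i=f(X_i)+\varepsilon_i$ and $E(\varepsilon_i\mid X_i)=0$. The target is described by a weight $W=W_n\ge0$ with $EW(X)=1$ and $S_W=\sup W<\infty$. Put $\|h\|_W^2=E\{W(X)h(X)^2\}$. We write $Qh$ for $\int h\,dQ$, $\|\cdot\|$ for the $L_2(P)$ norm, and $|\cdot|$ for the Euclidean norm.

There is a bounded number of candidate procedures, which may be randomized. Our rule compares them in pairs, so we state the theory for two candidates, labelled $g=g_n$ and $b=b_n$. Let $\widehat f^{(g)}$ and $\widehat f^{(b)}$ be their fits on the same $n_1$ observations, and define
$$
d(x,y)=W(x)\bigl[\{y-\widehat f^{(b)}(x)\}^2-\{y-\widehat f^{(g)}(x)\}^2\bigr].
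$$
We assume $d\in L_2(P)$. Its mean, with the fits held fixed, is the performance gap
$$
\Delta=Pd=\|f-\widehat f^{(b)}\|_W^2-\|f-\widehat f^{(g)}\|_W^2 .
$$

**Definition 1 (Better at size $n_1$).** Candidate $g_n$ is *better at size $n_1$* if $\Pr(\Delta>0)\to1$. A selection rule is *consistent* if it selects $g_n$ with probability tending to one.

The $(W_n,l_n,c_{(n_1,n)})$-better candidate of Zhang, Ding and Yang (2023) is better at every size $n_1\in[l_n,n)$. We want to identify it even when $l_n$ is close to $n$.

## 3 An Unused Consequence of Being Better

### 3.1 A toy example

Let $Y\sim N(\theta,1)$. Candidate 1 predicts $0$, and candidate 2 predicts the training mean. If $\theta=0$, candidate 1 is better almost surely. On the $k$-th training set, with mean $\bar Y_k$, the loss difference is
$$
d_k(y)=\bar Y_k^2-2\bar Y_k\,y .
$$
Its test average has signal of order $1/n_1$ and noise of order $1/\sqrt{n_1n_2}$. This is the origin of the requirement $n_2/n_1\to\infty$.

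Now suppose that two training sets have $\bar Y_1>0>\bar Y_2$. Then
$$
\frac{d_1(y)}{|\bar Y_1|}+\frac{d_2(y)}{|\bar Y_2|}=|\bar Y_1|+|\bar Y_2|\qquad\text{for every }y .
$$
The noise has cancelled. There is no value of $\theta$ for which candidate 2 wins on both training sets. Training sets that overlap heavily are enough for this argument, provided that we draw enough of them to see both signs.

### 3.2 Rankings that cannot be identified

Some rankings are out of reach of every rule. An example is the comparison of the constant predictions $1$ and $-1$ when $\theta=n^{-1/2}$.

**Definition 2 (Reversible ranking).** An array $(Q_n)$ is *nearby* if
$$
\tfrac12\le \frac{dQ_n}{dP_n}\le2\qquad\text{and}\qquad \chi_n^2:=\Bigl\|\frac{dQ_n}{dP_n}-1\Bigr\|^2=O(1/n).
$$
The ranking is *reversible* if, for some nearby array and along some subsequence, $b_n$ is better at size $n_1$ under $Q_n$.

Under $Q_n$ the fits use data from $Q_n$ and the gap is $Q_nd$. The normalization of $W$ does not affect its sign. The laws $P_n^n$ and $Q_n^n$ are mutually contiguous, since both likelihood ratios have second moment at most $(1+2\chi_n^2)^n$. An event whose probability tends to one under either law therefore does so under the other.

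**Definition 3 (Local consistency).** A rule is *locally consistent* if it is consistent under every nearby array, along every subsequence on which that array has a better candidate at size $n_1$.

## 4 Method and Main Result

### 4.1 The unanimity rule

Set aside $n_2$ observations as a common test set. From the remaining $n_0=n-n_2$ observations, draw $K$ training sets of size $n_1<n_0$, independently and uniformly. Let $\widehat f_k^{(j)}$ be the fit of candidate $j$ on the $k$-th training set. For two candidates $j$ and $l$, form the $n_2\times K$ matrix of test loss differences
$$
D_{ik}=W(X_i)\bigl[\{Y_i-\widehat f_k^{(l)}(X_i)\}^2-\{Y_i-\widehat f_k^{(j)}(X_i)\}^2\bigr].
$$
With the convention $0/0=0$, set
$$
T_{jl}=\sup_{\alpha\in[0,\infty)^K}\frac{\mathbf 1^{\mathrm T}D\alpha}{|D\alpha|}. \tag{1}
$$
This measures the evidence against the claim that $l$ is better on all $K$ training sets. We say that $j$ *beats* $l$ if $T_{jl}>T_{lj}$. The rule selects the candidate that beats all others, and chooses arbitrarily if there is none. Since
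$$
T_{jl}^2=n_2-\min_{\alpha\ge0}|\mathbf 1-D\alpha|^2,
$$
each comparison takes two nonnegative least squares fits. For $K=1$ the rule is TCV with a single splitting.

### 4.2 The main theorems

**Condition 1 (Finite-dimensional noise).** There are a fixed integer $r\ge0$, functions $\psi=\psi_n$ with values in $\mathbb R^r$, and nonrandomized permutation-invariant statistics $a=a_n\in\mathbb R^r$ of the training data, with the following properties. First, $P\psi=0$, $P\psi\psi^{\mathrm T}=I_r$ and $P|\psi|^4=o(n_2)$. Second, the remainder $e$ in
$$
\frac{d-\Delta}{\sqrt{n_2}\,\Delta}=a^{\mathrm T}\psi+e, \tag{2}
$$
taken to be zero when $\Delta\le0$, satisfies
$$
\epsilon_n:=\Pr(\Delta\le0)+E\min(1,\|e\|^2)\to0 .
$$

**Condition 2 (No few observations are decisive).** Let $Z_1,Z_2,\dots$ be i.i.d. from $P_n$, and let $a_I$ be the value of $a$ on $(Z_i)_{i\in I}$. Put $I_0=\{1,\dots,n_1\}$. For every fixed integer $C$,
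$$
\max_I|a_I-a_{I_0}|\to0\quad\text{in probability},
$$
where $I$ ranges over the $n_1$-subsets of $\{1,\dots,Cn\}$ with $|I\setminus I_0|\le\log^2K$.

**Condition 3 (No common direction of reversal).** For every $R<\infty$,
$$
\liminf_{n\to\infty}\ \inf_{|u|\le R}\Pr(1+u^{\mathrm T}a\ge0)>0 .
$$

The norm of the left side of (2) is the noise-to-signal ratio of one splitting. Earlier consistency theorems make this ratio tend to zero, which is the case $r=0$. For instance, in the notation of Zhang, Ding and Yang (2023), with $c_{(n_1,n)}\le1$, the ratio is
$$
O_p\Bigl(\sqrt{S_W/n_2}\,\bigl(M_n^2+q_{(n_1,n)}^{-1}\bigr)\big/c_{(n_1,n)}\Bigr),
$$
and it vanishes under their two splitting requirements. When $r=0$, Conditions 2 and 3 hold trivially.

Condition 1 allows the noise to exceed the signal in $r$ directions. These directions need not be known, and the candidates themselves may be nonparametric. Condition 2 is of Lindeberg type. Condition 3 turns out to be necessary.

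**Theorem 1 (Consistency of the unanimity rule).** *Assume Conditions 1–3, $n_2\to\infty$, and*

**(i)** $K\epsilon_n\to0$,

**(ii)** $(1-n_1/n_0)\log K\to\infty$.

*Then $g_n$ beats $b_n$ with probability tending to one. If these assumptions hold against every rival of $g_n$, the unanimity rule is consistent.*

When $n_1/n_0$ stays below a constant smaller than one, (ii) just says that $K\to\infty$. The ratio $n_2/n_1$ is allowed to tend to zero.

**Theorem 2 (Optimality).** *Consider two candidates. Assume Conditions 1 and 2, requirements (i) and (ii), and $\liminf n_2/n>0$. The following are equivalent.*

**(a)** *The unanimity rule is locally consistent.*

**(b)** *Some rule based on the $n$ observations is locally consistent.*

**(c)** *The ranking is not reversible.*

**(d)** *Condition 3 holds.*

The rule in (b) need not split the data, and it may be designed with full knowledge of the candidates and of $P_n$. Thus, within the class described by Conditions 1 and 2, such knowledge does not enlarge the set of rankings that can be identified.

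### 4.3 Three examples

In the examples, $E(\varepsilon^2\mid X)$ is bounded below and $E(\varepsilon^4\mid X)$ is bounded above by positive constants. Let $N=n/S_W\to\infty$ be the effective sample size. We use any tuning that satisfies (ii) and
$$
n_1\ge n/2,\qquad n/n_2=N^{o(1)},\qquad K=N^{o(1)}. \tag{3}
$$
Up to rounding, one may take $K=\exp\sqrt{\log N}$ with $n_1=0.9n$ and $n_2=0.05n$. The same $K$ works with $n_2=n_0-n_1=n(\log N)^{-1/4}$, in which case $n_1/n\to1$.

**Example 1 (Variable selection).** Let $W\equiv1$ and let $P$ be fixed. Suppose that $X\in\mathbb R^p$ is bounded, $EXX^{\mathrm T}$ is nonsingular, and $f$ is linear. The candidates are least squares fits on distinct subsets of the predictors. Candidate $g$ uses exactly the predictors with nonzero coefficients.

**Example 2 (Local versus global data).** Let $W=\mathbf 1_{A_n}/\Pr(X\in A_n)$. Suppose that on $A_n$ the function $f$ lies in the span of a fixed number of uniformly bounded, $W$-orthonormal functions. Candidate $b$ fits these functions by least squares to the data in $A_n$. Candidate $g$ is any procedure that profits from the outside data, in the sense that its error is uniformly bounded on $A_n$ and $E\|\widehat f^{(g)}-f\|_W^2=O(N^{-1-\gamma})$ for some $\gamma>0$.

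**Example 3 (An alternating ranking).** This modifies Section 4.3 of Zhang, Ding and Yang (2023). Let $W\equiv1$, and let $X\sim U(0,1)$ and $\varepsilon\sim N(0,1)$ be independent. For a fixed sequence $\omega\in\{0,1\}^{\mathbb N}$, put
$$
f=\sum_{j\ge1}\omega_j\,j^{-3/2}\phi_j,\qquad \phi_j(x)=\sqrt2\sin(4^j\pi x).
$$
Given $k$ observations, estimate the $j$-th coefficient by the sample mean of $Y\phi_j(X)$, and let $p(k)=\lfloor k^{1/4}\rfloor$. Candidate 1 keeps the first $p(k)-1$ terms and candidate 2 keeps the first $p(k)$. Let $\mathbb S_\omega$ be the set of $n$ for which $\omega_{p(k)}$ is constant over $n/2\le k\le n$. We take limits along $\mathbb S_\omega$ and put $g_n=1+\omega_{p(n)}$. If $\omega$ consists of long alternating blocks, $g_n$ changes infinitely often.

**Proposition 1 (One tuning for all three examples).** *In each example, $g_n$ is better than its rivals at every size between $n/2$ and $n$. Under (ii) and (3), the unanimity rule selects it with probability tending to one.*

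**Proposition 2 (Failure of averaging and voting).** *In Example 3, take any deterministic training sizes $n_1\to\infty$ with $\limsup n_1/n<1$, and any deterministic numbers of random splittings. There is an $\omega$ for which neither TCV by averaging nor TCV by voting selects $g_n$ with probability tending to one along $\mathbb S_\omega$.*

### 4.4 The role of the assumptions

**Proposition 3 (Limits).** *Let $n_1$ and $n_2$ both be of order $n$.*

**(a)** *In the toy example, if $(1-n_1/n_0)\log K$ is bounded, the unanimity rule is inconsistent at $\theta=0$.*

**(b)** *In the toy example, no rule is consistent both at $\theta=0$ and along all sequences with $\sqrt n\,\theta_n\to\infty$.*

**(c)** *There are two procedures and a family of arrays with the following properties. In each array, one candidate has the smaller loss at size $n_1$ with probability $1-O(n^{-1/2})$, and the ranking is not reversible. Yet no rule is consistent under all of these arrays.*

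Part (a) shows that requirement (ii) is sharp. Part (b) shows that every rule needs some quantitative restriction such as (i). Part (c) shows that a single rule cannot identify all irreversible rankings once the dimension of the noise is unrestricted.

## 5 Concluding Remarks

For close competitors whose comparison is obscured by finite-dimensional noise, consistent selection does not require discarding most of the training data. The ranking needs to persist only from $n$ down to $n-o(n)$, and the same tuning handles close and well-separated candidates. The proofs of Theorems 1 and 2 use only that $d$ is a square-integrable difference of losses, so they also apply to classification and density estimation.

The results are asymptotic and concern identification. They do not remove the conflict between consistency and minimax risk established by Yang (2005). We have not determined whether Condition 2 can be weakened substantially, or which rankings can be identified when the noise has growing dimension.

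## Appendix A. Proof of the Main Theorem

The main difficulty is that all training sets come from one data set. They need not display every behavior that fresh samples would. For example, a fresh training set meets a given set of probability $1/n_1$ with probability near $1-e^{-1}$. When $n_0=O(n_1)$, all $n_0$ observations miss that set with probability bounded away from zero. Our first lemma shows that subsamples do display every likely behavior up to the replacement of a few observations.

**Lemma 1 (Subsamples approach every dense family).** *Let $n_1<n_0<M$ with $\Lambda=(M-n_1)/(n_0-n_1)\ge3$. Let $\mathcal B$ contain a fraction at least $\beta>0$ of the $n_1$-subsets of $\{1,\dots,M\}$, and put $\rho(I)=\min_{J\in\mathcal B}|I\setminus J|$. Draw a uniform $n_0$-subset $A$, and then $K\ge2$ independent uniform $n_1$-subsets $I_1,\dots,I_K$ of $A$. Then*
$$
\Pr\Bigl\{\min_k\rho(I_k)>\log\Lambda\,\log K\Bigr\}\le\frac{15\Lambda\log(1/\beta)}{\log K}+e^{1-\sqrt K}.
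$$

*Proof.* Let $\lambda=1/\log\Lambda\le1$. For a set $A$, let $F(A)\in(0,1]$ be the average of $e^{-\lambda\rho(I)}$ over its $n_1$-subsets $I$.

Fix $A$ of size $s>n_0$, and put $j=s-n_1$. Let $\nu$ be the distribution on the $n_1$-subsets of $A$ with weights proportional to $e^{-\lambda\rho(I)}$. For $i\in A$, set $p_i=\nu(i\notin I)$ and $w_i=sp_i/j$. Direct counting gives
$$
F(A\setminus\{i\})=w_iF(A),\qquad \frac1s\sum_{i\in A}w_i=1 .
$$
Transposing two elements $i$ and $l$ maps the sets avoiding $i$ bijectively to those avoiding $l$, and changes $\rho$ by at most one. Hence $p_l\le e^\lambda p_i$ for all $l$, and so $w_i\ge e^{-\lambda}$.

For $w\ge e^{-\lambda}$ we have
$$
w-1-\log w\le e^\lambda(w\log w-w+1).
$$
Indeed, both sides and their first derivatives vanish at $w=1$, and the second derivatives satisfy $w^{-2}\le e^\lambda w^{-1}$. Averaging over $i$ yields
$$
-\frac1s\sum_i\log w_i\le\frac{e^\lambda}{s}\sum_iw_i\log w_i=\frac{e^\lambda}{j}\sum_ip_i\log w_i. \tag{4}
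$$
The density of $\nu$ with respect to the uniform distribution is at most $1/F(A)$. By Maclaurin's inequality, the uniform average of $\prod_{i\in A\setminus I}w_i$ is at most $(s^{-1}\sum_iw_i)^j=1$. Jensen's inequality therefore gives
$$
\sum_ip_i\log w_i=E_\nu\log\prod_{i\in A\setminus I}w_i\le\log E_\nu\prod_{i\in A\setminus I}w_i\le\log\frac1{F(A)}. \tag{5}
$$

Let $L_s$ be the mean of $\log\{1/F(A)\}$ over uniform $s$-subsets $A$. By (4) and (5),
$$
L_{s-1}\le\Bigl(1+\frac{e^\lambda}{s-n_1}\Bigr)L_s .
$$
Also $L_M\le\log(1/\beta)$, $\sum_{s=n_0+1}^M(s-n_1)^{-1}\le\log\Lambda$, and $e^\lambda\le1+2\lambda$. Thus
$$
L_{n_0}\le\Lambda^{1+2\lambda}\log(1/\beta)=e^2\Lambda\log(1/\beta).
$$
By Markov's inequality, the random $n_0$-subset satisfies $F(A)\ge K^{-1/2}$ except with probability $2e^2\Lambda\log(1/\beta)/\log K$. Subsets with $\rho>\lambda^{-1}\log K$ contribute at most $1/K$ to $F(A)$. On this event, the other subsets therefore form a fraction at least $K^{-1/2}-K^{-1}$. All $K$ draws miss them with probability at most $e^{1-\sqrt K}$. ∎

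The second lemma reduces all halfspaces to a bounded number of sets. The argument is that of Braverman et al. (2019, Theorem 2.6), written for general measures.

**Lemma 2 (Finitely many sets suffice).** *For $r\ge1$ and $\beta>0$ there is $J<\infty$ with the following property. For every probability measure $\mu$ on $\mathbb R^r$ there are at most $J$ closed sets, each of mass at least $\beta/2$, such that every set $H=\{x:v_0+v^{\mathrm T}x\ge0\}$ with $\mu(H)\ge\beta$ contains one of them.*

*Proof.* Intersections of at most $r+1$ sets of this form have finite VC dimension. By the theorem of Vapnik and Chervonenkis (1971), there is a multiset $G$ of size $s=s(r,\beta)$ whose empirical measure is within $\beta/4$ of $\mu$ on all these intersections.

For each $G'\subset G$, the affine functions that are nonnegative on $G'$ form a polyhedral cone in $\mathbb R^{r+1}$. Fix a set of at most $2^s+2(r+1)$ generators for each such cone.

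Given $H$, take $G'=G\cap H$. By Carathéodory's theorem, $v_0+v^{\mathrm T}x$ is a nonnegative combination of at most $r+1$ generators. Let $B$ be the set on which these generators are all nonnegative. Then $G\cap H\subset B\subset H$, so $\mu(B)\ge\mu(H)-\beta/2$. The number of possible sets $B$ is bounded in terms of $r$ and $\beta$. ∎

*Proof of Theorem 1.* Let $a_k,e_k,\Delta_k$ be the quantities in (2) for the $k$-th training set. For a probability vector $\alpha$, write $a_\alpha=\sum_k\alpha_ka_k$.

**Step 1: the noise can be cancelled.** We show that
$$
\min_\alpha|a_\alpha|\to0\quad\text{in probability}. \tag{6}
$$
This is trivial for $r=0$. Otherwise fix $\eta>0$ and put $R=2/\eta$. Let $\mu$ be the law of $a$. By Condition 3, there is $\beta>0$ such that, for large $n$, each set $H_u=\{x:1+u^{\mathrm T}x\ge0\}$ with $|u|\le R$ has $\mu(H_u)\ge\beta$.

Suppose that the point $w$ nearest the origin in the convex hull of $a_1,\dots,a_K$ has $|w|>\eta$. Then $w^{\mathrm T}a_k\ge|w|^2$ for all $k$. The vector $u=-2w/|w|^2$ satisfies $|u|\le R$ and $1+u^{\mathrm T}a_k\le-1$. So every $a_k$ is at distance at least $1/R$ from $H_u$, and hence from one of the sets in Lemma 2. By a union bound, it suffices to prove that
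$$
\Pr\Bigl\{\min_k\operatorname{dist}(a_k,B_n)>\frac1{2R}\Bigr\}\to0 \tag{7}
$$
for every sequence of nonrandom closed sets with $\mu(B_n)\ge\beta/2$.

Fix an integer $C\ge3$. Realize the $n_0$ observations as a uniformly chosen subset of $M=Cn_0$ i.i.d. observations. This leaves the joint law of the training sets unchanged. Let $\mathcal B$ consist of the $n_1$-subsets $I$ of $\{1,\dots,M\}$ such that

1. $a_I\in B_n$, and
2. $|a_{I'}-a_I|\le1/(2R)$ for every $n_1$-subset $I'$ with $|I'\setminus I|\le\log^2K$.

The fraction of subsets with the first property is a U-statistic with mean at least $\beta/2$ and variance at most $n_1/(4M)\le1/(4C)$ (Hoeffding, 1948). It is therefore at least $\beta/3$ except with probability $9/(C\beta^2)$. By Condition 2 and exchangeability, the expected fraction violating the second property tends to zero. Hence $\mathcal B$ has density at least $\beta/4$ except with probability $9/(C\beta^2)+o(1)$.

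Apply Lemma 1 conditionally on the $M$ observations. By (ii),
$$
3\le\Lambda\le\frac{C}{1-n_1/n_0}=o(\log K).
$$
So, with conditional probability tending to one, some training set is within $\log^2K$ replacements of a member of $\mathcal B$. Its value of $a$ is then within $1/(2R)$ of $B_n$. The upper limit in (7) is thus at most $9/(C\beta^2)$. Letting $C\to\infty$ proves (7), and with it (6).

**Step 2: the remainders are uniformly small.** With sums taken over the test set, define
$$
\xi=\frac1{\sqrt{n_2}}\sum_i\psi(Z_i),\qquad \widehat\Sigma=\frac1{n_2}\sum_i\psi(Z_i)\psi(Z_i)^{\mathrm T},
$$
$$
\tau=\frac1{\sqrt{n_2}}+\max_k\Bigl[\Bigl|\frac1{\sqrt{n_2}}\sum_ie_k(Z_i)\Bigr|+\Bigl\{\frac1{n_2}\sum_ie_k(Z_i)^2\Bigr\}^{1/2}\Bigr].
$$
Given the training data and the fits, $Pe_k=0$, and each of the two terms in brackets has second moment $\|e_k\|^2$. For $0<t\le1$, Markov's inequality and a union bound give
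$$
\Pr(\tau>n_2^{-1/2}+2t)\le2t^{-2}K\epsilon_n\to0 .
$$
Likewise, all $\Delta_k$ are positive except with probability $K\epsilon_n$. We also have $E|\xi|^2=r$, and $\widehat\Sigma\to I_r$ in probability because $P|\psi|^4=o(n_2)$.

**Step 3: comparing the two statistics.** Fix $L\ge1$ and put $\eta=1/(30L)$. With probability at least $1-r/L^2-o(1)$, all $\Delta_k$ are positive, the eigenvalues of $\widehat\Sigma$ lie in $[1/4,4]$, and
$$
|\xi|\le L,\qquad\tau\le\eta,\qquad\min_\alpha|a_\alpha|\le\eta .
$$
We work on this event. Take $(j,l)=(g,b)$ in (1), and divide column $k$ of $D$ by $\Delta_k$. This changes neither $T_{gb}$ nor $T_{bg}$. By (2), the entries become $1+\sqrt{n_2}\{a_k^{\mathrm T}\psi(Z_i)+e_k(Z_i)\}$. If $v_\alpha$ is the convex combination of these columns with weights $\alpha$, then
$$
\frac{\mathbf 1^{\mathrm T}v_\alpha}{n_2}\ge1-\eta-L|a_\alpha|,\qquad
\frac{|a_\alpha|}2-\eta\le\frac{|v_\alpha|}{n_2}\le2|a_\alpha|+\eta. \tag{8}
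$$

Choosing $\alpha$ with $|a_\alpha|\le\eta$ gives $T_{gb}\ge(1/2)/(3\eta)=5L$.

If $\mathbf 1^{\mathrm T}v_\alpha<0$, then (8) forces $|a_\alpha|\ge1/(2L)=15\eta$. Hence $|v_\alpha|/n_2\ge|a_\alpha|/4$, while $-\mathbf 1^{\mathrm T}v_\alpha/n_2\le L|a_\alpha|$. It follows that $T_{bg}\le4L$.

Thus $g$ beats $b$ with probability at least $1-r/L^2-o(1)$. Since $L$ is arbitrary, this probability tends to one. A union bound over the rivals completes the proof. ∎

## Appendix B. Proof of Theorem 2

Let $(Q_n)$ be nearby, and put $u_n=\sqrt{n_2}\,Q_n\psi$. Since $P\psi=0$ and $Pe=0$, the Cauchy–Schwarz inequality gives $|u_n|\le\sqrt{n_2}\chi_n=O(1)$ and $\sqrt{n_2}|Q_ne|\le\sqrt{n_2}\chi_n\|e\|=o_p(1)$. Integrating (2) against $Q_n$ gives
$$
\frac{Q_nd}{\Delta}=1+u_n^{\mathrm T}a+o_p(1). \tag{9}
$$
Both (9) and $\Pr(\Delta>0)\to1$ hold for training data from $P_n$, and by contiguity for training data from $Q_n$.

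*(a) implies (b).* This is immediate.

*(b) implies (c).* A locally consistent rule selects $g_n$ with probability tending to one under $P_n$. By contiguity it does so under every nearby array. Hence $b_n$ cannot be better along a subsequence of such an array.

*(c) implies (d).* Suppose that Condition 3 fails. Along a subsequence there are bounded vectors $v_n$ with $\Pr(1+v_n^{\mathrm T}a<0)\to1$. Choose $t_n$ with $P|\psi|^4=o(t_n^2)$ and $t_n^2=o(n_2)$. Let $\widetilde\psi$ be $\psi\mathbf 1\{|\psi|\le t_n\}$ minus its mean. Then
$$
G_n:=P\psi\widetilde\psi^{\mathrm T}=I_r-P\bigl(\psi\psi^{\mathrm T}\mathbf 1\{|\psi|>t_n\}\bigr)\to I_r .
$$
For large $n$ in the subsequence, define
$$
\frac{dQ_n}{dP_n}=1+\frac2{\sqrt{n_2}}\,\widetilde\psi^{\mathrm T}G_n^{-1}v_n,
$$
and put $Q_n=P_n$ for other $n$. This density tends to one uniformly, and $\chi_n^2=O(1/n_2)=O(1/n)$. So the array is nearby. It has $u_n=2v_n$, and (9) gives $Q_nd/\Delta\le-1+o_p(1)$ along the subsequence. The ranking is therefore reversible.

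*(d) implies (c).* Suppose that $(Q_n)$ reverses the ranking along a subsequence. By (9) and contiguity, $\Pr(1+2u_n^{\mathrm T}a\ge0)\to0$ along it, under $P_n$. This contradicts Condition 3.

*(d) implies (a).* By Theorem 1 and contiguity, the unanimity rule selects $g_n$ with probability tending to one under every nearby array. Since (d) implies (c), a candidate that is better along a subsequence of such an array equals $g_n$ for all large $n$ in that subsequence. ∎

## Appendix C. Proof of Proposition 1

Write $\zeta_n=O^*(t_n)$ if for every $\eta>0$ there is $c>0$ with $\Pr(|\zeta_n|>N^\eta t_n)=O(N^{-c})$. This notation respects sums and products and absorbs factors $N^{o(1)}$. By Markov's inequality, it is implied by $E|\zeta_n|^q=O(t_n^q)$ for some $q>0$. If $\Pr(\Delta\le0)=O(N^{-\gamma})$ and $\|e\|=O^*(N^{-\gamma})$ for some $\gamma>0$, then $\epsilon_n$ is polynomially small in $N$, and (i) follows from (3).

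Call a function $U(Z)\in\mathbb R^r$ *regular* if it has mean zero, the eigenvalues of its covariance matrix are of exact order $S_W$, and $E|U|^4=O(S_W^3)$. Let $\bar U$ be its training mean.

**Lemma 3.** *Assume (3). Suppose that $U$ and $V=W(X)\varepsilon\phi(X)$ are regular, where $\phi$ takes values in $\mathbb R^r$. Suppose also that, for some $\gamma>0$,*
$$
\Delta-|\bar U|^2=O^*(N^{-1-\gamma}),
$$
$$
\|\widehat f^{(b)}-\widehat f^{(g)}-\bar U^{\mathrm T}\phi\|_W+\|(\widehat f^{(b)}-f)^2-(\widehat f^{(g)}-f)^2\|_W=O^*(N^{-1/2-\gamma}).
$$
*Then Conditions 1–3 and requirement (i) hold.*

*Proof.* Let $\Gamma$ be the covariance matrix of $V$, and take
$$
\psi=\Gamma^{-1/2}V,\qquad a=-\frac{2\,\Gamma^{1/2}\bar U}{\sqrt{n_2}\,|\bar U|^2},
$$
with $a=0$ if $\bar U=0$. Then $P|\psi|^4=O(S_W)=o(n_2)$.

Regularity gives $E|U|^3=O(S_W^2)$. By the Berry–Esseen theorem, every standardized linear functional of $\bar U$ is within $O(N^{-1/2})$ of $N(0,1)$ in Kolmogorov distance, uniformly over the functional. Hence $\Pr(u^{\mathrm T}a\ge0)\ge1/2-o(1)$ uniformly in $u$, which gives Condition 3. The same bound gives $1/|\bar U|=O^*(N^{1/2})$. Consequently $|a|=O^*(1)$ and $\Delta/|\bar U|^2=1+O^*(N^{-\gamma})$.

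Next,
$$
d=W\bigl\{(\widehat f^{(b)}-f)^2-(\widehat f^{(g)}-f)^2\bigr\}-2W\varepsilon\bigl(\widehat f^{(b)}-\widehat f^{(g)}\bigr).
$$
Since $\|Wh\|\le S_W^{1/2}\|h\|_W$, we can write $d-\Delta=-2\bar U^{\mathrm T}V+\zeta$ with $\|\zeta\|=O^*(S_W^{1/2}N^{-1/2-\gamma})$. On $\{\Delta>0\}$,
$$
e=\Bigl(\frac{|\bar U|^2}\Delta-1\Bigr)a^{\mathrm T}\psi+\frac{\zeta}{\sqrt{n_2}\,\Delta}.
$$
So $\|e\|=O^*(N^{-\gamma})$. This proves Condition 1 and (i).

Finally, $\max_{i\le Cn}|U(Z_i)|=O^*((nS_W^3)^{1/4})$. Replacing up to $\log^2K$ observations therefore changes $\bar U$ by $O^*(N^{-3/4})$, uniformly over the replacements. By the identity
$$
\Bigl|\frac x{|x|^2}-\frac y{|y|^2}\Bigr|=\frac{|x-y|}{|x||y|},
$$
it changes $a$ by $O^*(N^{-1/4})$. This is Condition 2. ∎

We now check the examples. The bounds on $\Delta$ below hold for every training size between $n/2$ and $n$, which gives the first assertion of the proposition. The second follows from Theorem 1.

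In Examples 1 and 2 we use the following expansion. Consider a correct least squares model with a bounded $W$-orthonormal basis $\varphi$. Its weighted empirical Gram matrix is $I+O^*(N^{-1/2})$. Its coefficient error is therefore the training mean of $W\varepsilon\varphi$ plus $O^*(N^{-1})$.

*Example 1.* Suppose that the rival contains the true subset. Extend an orthonormal basis of the true model by functions $\phi$ to an orthonormal basis of the rival. The expansion gives the hypotheses of Lemma 3 with $U=V=\varepsilon\phi$ and $\gamma=1/2$.

If the rival omits a true predictor, its squared loss is bounded below by a positive constant, whereas that of $g$ is $O^*(1/n)$. Also $\|d\|=O^*(1)$. So $r=0$ works, with $\|e\|=O^*(n^{-1/2})$.

*Example 2.* Let $\phi$ be the given basis and $U=V=W\varepsilon\phi$. Uniformly on $A_n$,
$$
\widehat f^{(b)}-f=\bar U^{\mathrm T}\phi+O^*(N^{-1}).
$$
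Both $\|\widehat f^{(g)}-f\|_W$ and, by boundedness, $\|(\widehat f^{(g)}-f)^2\|_W$ are $O^*(N^{-1/2-\gamma/2})$. Lemma 3 applies with exponent $\min(\gamma,1)/2$.

*Example 3.* Let $p=p(n_1)$, let $\vartheta$ be the $p$-th coefficient of $f$, and let $\widehat\vartheta$ be its estimate. The loss of candidate 2 minus that of candidate 1 is
$$
d_{21}=\widehat\vartheta\,\phi_p\,(\widehat f^{(1)}+\widehat f^{(2)}-2y).
$$
For uniformly bounded $f$, each coefficient estimate is unbiased with variance $O(1/n_1)$. Orthonormality and the Cauchy–Schwarz inequality give
$$
Pd_{21}=(\widehat\vartheta-\vartheta)^2-\vartheta^2,\qquad E\|d_{21}\|\le C(|\vartheta|+n_1^{-1/2}). \tag{10}
$$

If $\omega_p=1$, then $\vartheta\asymp n^{-3/8}$ and $\Delta=\vartheta^2\{1+O^*(n^{-1/4})\}$. So $r=0$ works, with $\|e\|=O^*(n^{-1/8})$.

If $\omega_p=0$, take $\phi=\phi_p$ and $U=Y\phi_p(X)$. Then $\widehat f^{(2)}-\widehat f^{(1)}=\bar U\phi_p$ and $\Delta=\bar U^2$ exactly. Moreover $E\|\widehat f^{(j)}-f\|^2=O(p/n+p^{-2})=O(n^{-1/2})$, so
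$$
\|(\widehat f^{(2)}-f)^2-(\widehat f^{(1)}-f)^2\|\le\sqrt2\,|\bar U|\,\|\widehat f^{(1)}+\widehat f^{(2)}-2f\|=O^*(n^{-3/4}).
$$
Lemma 3 applies with $\gamma=1/4$. We use Theorem 1 separately along the two subsequences of $\mathbb S_\omega$. ∎

## Appendix D. Proof of Proposition 2

For an ordinary splitting, let $\bar d$ be the average of $d_{21}$ over the $n-n_1$ test observations. Since $n_1=O(n-n_1)$, (10) gives
$$
E|\bar d+\vartheta^2|\le C\bigl(n_1^{-1}+|\vartheta|n_1^{-1/2}\bigr).
$$
By the triangle inequality, the same bound holds for the average of $\bar d$ over any number of splittings. Apply Markov's inequality to this average, or first to each splitting and then to the fraction of votes. Either method fails to select candidate 2 with probability at most
$$
2C\bigl\{(n_1\vartheta^2)^{-1}+(n_1\vartheta^2)^{-1/2}\bigr\}. \tag{11}
$$

Pass to a subsequence along which $n_1/n$ converges. Suppose first that the limit is positive. For $f=Rn^{-1/2}\phi_{p(n_1)}$ and a large fixed $R$, the bound (11) is eventually below $1/2$. This sequence is contiguous to $f=0$, because its likelihood ratio has second moment at most $e^{2R^2}$. So under $f=0$ the probability of selecting candidate 2 does not tend to zero. Take $\omega\equiv0$.

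Suppose next that the limit is zero. Thin the subsequence so that consecutive members $n<n'$ satisfy
$$
p(n_1)<p(n/2)\le p(n)<p(n_1').
$$
Set $\omega_j=1$ exactly at the indices $p(n_1)$. Every member of the subsequence then lies in $\mathbb S_\omega$ and has $g_n=1$. However, $n_1\vartheta^2\ge n_1^{1/4}\to\infty$. By (11), both methods select candidate 2 with probability tending to one. ∎

## Appendix E. Proof of Proposition 3

*(a)* Let $\theta=R/\sqrt n$. Each training mean differs from the mean of the $n_0$ observations by a centered normal variable with variance $(1-n_1/n_0)/n_1$. The Gaussian maximal inequality shows that $\sqrt n\,E\max_k|\bar Y_k-\theta|$ is bounded, uniformly in $R$. The same holds for the test mean.

For large fixed $R$, all these means lie within $\theta/4$ of $\theta$ with probability at least $1/2$. Candidate 2 then has the smaller test loss on every training set, so $T_{12}=0<T_{21}$. By contiguity, the probability of selecting candidate 2 at $\theta=0$ does not tend to zero.

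*(b)* By contiguity, a rule that is consistent at zero selects candidate 1 with probability tending to one under $\theta=R/\sqrt n$, for every fixed $R$. By a diagonal argument it does so for some $R=R_n\to\infty$. Along that sequence candidate 2 is better.

*(c)* We use the mixture argument from nonparametric testing (Ingster and Suslina, 2003). Put $k=n_1$ and $W\equiv1$. Let $X\sim U(0,1)$ and $\varepsilon\sim N(0,1)$ be independent. Divide $(0,1)$ into $k$ equal bins, and let $B(x)$ be the bin containing $x$. Candidate 1 is zero, and candidate 2 is
$$
\widehat f(x)=k^{-1/2}\sum_{i=1}^kY_i\,\mathbf 1\{X_i\in B(x)\}.
$$
Consider the arrays with $f(x)=\theta\sigma_{B(x)}$, where $\sigma=\sigma^{(n)}\in\{-1,1\}^k$ is arbitrary and either $\theta=0$ for all $n$ or $\theta=k^{-1/4}$ for all $n$.

Split $\widehat f=\widehat f_\varepsilon+\widehat f_f$ according to $Y_i=\varepsilon_i+f(X_i)$. The variable $k\|\widehat f_\varepsilon\|^2$ has mean one and variance at most $4/k$, and $E(k\|\widehat f_f\|^2)\le2\theta^2$. Furthermore,
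$$
k\langle\widehat f,f\rangle=k^{-1/2}\sum_iY_if(X_i)\sim N(\sqrt k\,\theta^2,\theta^2).
$$
The loss of candidate 2 minus that of candidate 1 is $\|\widehat f\|^2-2\langle\widehat f,f\rangle$. Multiplied by $k$, it tends in probability to $1$ when $\theta=0$ and to $-1$ when $\theta=k^{-1/4}$. By the moment bounds above, it has the opposite sign with probability $O(n^{-1/2})$.

Under a nearby array with density $q$, this loss difference changes by
$$
P\{\widehat f^{\,2}(q-1)\}-2\langle\widehat f,v\rangle,\qquad v(x)=E\{Y(q-1)\mid X=x\},
$$
where $\|v\|^2\le2\chi_n^2=O(1/n)$. We have $E\|\widehat f^{\,2}\|^2=O(k^{-2})$, $E\langle\widehat f_\varepsilon,v\rangle^2\le\|v\|^2/k^2$, and $\|\widehat f_f\|\|v\|=O_p(\theta/k)$. The change is therefore $o_p(1/k)$. By contiguity, none of these rankings is reversible.

Finally, let $\theta=k^{-1/4}$ and draw $\sigma$ uniformly. With $\sigma'$ an independent copy, the likelihood ratio of this mixture against $f=0$ has second moment
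$$
E\Bigl(\cosh\theta^2+\frac{\sigma^{\mathrm T}\sigma'}k\sinh\theta^2\Bigr)^n\le\exp\Bigl(\frac{n\theta^4}2+\frac{n^2\theta^4}{2k}\Bigr)=O(1).
$$
A rule that is consistent at $f=0$ thus selects candidate 1 with probability tending to one under the mixture, and hence under some sequence $\sigma^{(n)}$. Under that array, candidate 2 is better. ∎
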